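# The Regret Hierarchy of Adversarial Blocking Bandits with Periodic Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial blocking bandits whose blocking durations are known and periodic in time, and whose noise-free rewards are chosen obliviously with path variation at most $B$. Regret is measured against the exact offline optimum over $T$ rounds. We classify all such problems, up to constants that depend on the durations and the number of arms $K$. The minimax regret is either $\mathcal{O}(B)$, or $\Theta(B^{k/(k+1)}T^{1/(k+1)})$ for an integer $1\le k\le K$. No other exponent occurs. Every $k$ does occur, with $k+2$ arms, whether the learner has bandit feedback or sees the current rewards before acting. The square-root rate is therefore the first member of an infinite hierarchy. When rewards are fully observed, $k$ is the number of local refinements after which some reward vector has no optimal recurrent class left, and the rate is attained without knowing $B$ or $T$. Under this feedback, the classification holds for every finite communicating Markov decision process with known transitions and with rewards affine in a parameter that drifts in a polytope.

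## 1 Introduction

In a blocking bandit, an arm that has been pulled is unavailable for a number of rounds, like a server that has accepted a task. Bishop et al. [2020] introduced the adversarial version, in which rewards drift subject to a path variation budget $B$. They allow arbitrary bounded durations and obtain regret of order $\sqrt{TB}$ against a fraction, at most one half, of the offline optimum. The evidence for this rate comes from bandits without blocking, where the difficulty lies in detecting a change.

This leaves open how much regret is caused by blocking itself. A learner who sees the current rewards has no regret when nothing is blocked. With blocking, it commits to a schedule that may be expensive to leave when the rewards move. One might expect the price to be $\mathcal{O}(B)$ when good schedules can be spliced together, and $\Theta(\sqrt{TB})$ when they cannot.

We determine the price for every periodic pattern of durations, and find infinitely many rates between these two. The reason is that the cost of changing schedule can itself depend on the rewards. The learner then faces commitments at several scales, and the number of scales needed to trap it fixes the exponent.

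### 1.1 Main Contributions

Write
$$\phi_k(T,B)=B^{\frac{k}{k+1}}\,T^{\frac{1}{k+1}},\qquad \phi_\infty(T,B)=B .$$
Throughout, the adversary is oblivious, observations are noise-free, and $1\le B\le T$. Constants depend on the system but not on $T$ or $B$. We make no claim of computational efficiency.

1. We associate a *depth* $k\in\{1,2,\dots,\infty\}$ with every finite communicating Markov decision process (MDP) whose rewards are affine on a polytope. With known transitions and fully observed rewards, the minimax regret is $\Theta(\phi_k)$ for finite $k$ and $\mathcal{O}(B)$ otherwise. The algorithm `NESTED` attains these bounds without knowing $T$ or $B$ (Theorem 1).

2. We classify blocking bandits with known periodic durations under bandit feedback. If every optimal periodic schedule for positive rewards uses every arm, the same bounds hold. Otherwise the regret is $\Theta(\sqrt{TB})$ (Theorem 2).

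3. For each $k\ge1$ we construct a blocking bandit with $k+2$ arms and period $6k$ whose regret is $\Theta(\phi_k)$ in all three feedback models of Section 2 (Theorem 3).

4. Both ends of the hierarchy appear with time-invariant durations. Durations $(2,3)$ allow regret $\mathcal{O}(B)$ under bandit feedback. Durations $(2,3,6,6,6)$ force $\Omega(\sqrt{TB})$ even when the current rewards are visible (Claims 1 and 2).

### 1.2 Related Work

**Blocking Bandits.** Basu et al. [2019] introduced the stochastic model with fixed durations. We take the adversarial model, its path variation budget and its online MAXREWARD variant from Bishop et al. [2020]. Their guarantees are approximate and allow arbitrary durations. Ours are exact and specific to each instance, but require periodicity. The upper bound in Theorem 2(b) uses their explore-and-restart scheme with an exact planner.

**MDPs with Changing Rewards.** Even-Dar et al. [2009] study regret against a stationary policy, and Zhao et al. [2022] against changing policies. The closest result to Theorem 1 is due to Li and Li [2019]. They bound dynamic regret by the total variation of the rewards under an ergodicity-type assumption, and give a matching lower bound. Blocking systems can have several disjoint recurrent classes, and these are the source of our hierarchy. Besbes et al. [2014], Cheung et al. [2020] and Wei and Luo [2021] study variation budgets with noisy observations, where estimation error drives the rates.

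**Classification of Online Problems.** Finite partial monitoring games fall into four regret classes [Bartók et al., 2014], and feedback graphs into three [Alon et al., 2015]. Those classes reflect what the learner can observe. Our hierarchy is infinite and persists under full observation.

**Connection to Selections and Automata.** The depth adapts the iterated refinement of Glaeser [1958] and the derived mappings of Brown [1989], which were developed for extension and continuous selection problems. The nested sequences in our lower bound resemble those behind the $n^{1/k}$ hierarchy of Simon [1990] for finite automata.

## 2 Preliminaries

**Blocking bandits.** There are $K$ arms. In round $t$ the learner idles or pulls an available arm $a$. A pull earns $x_{t,a}\in[0,1]$, and the arm next becomes available in round $t+D_t^a$. The durations $D_t^a\in\{1,\dots,\tilde D\}$ are known and have period $M$ in $t$. Time-invariant durations are the case $M=1$.

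**Systems.** A *system* has a finite state set $S$, an initial state, and a finite set $E$ of state-action pairs. The pair $e$ is available in state $s(e)$ and leads to a state drawn from a known law $P(\cdot\mid e)$. We write $Ph(e)=\sum_s P(s\mid e)h(s)$. We assume the system is communicating, so that every state can be reached from every other. The reward $\rho_x(e)$ is a known affine function of a parameter $x$ in a compact convex polytope $\mathcal X$.

A blocking bandit is a deterministic system with $\mathcal X=[0,1]^K$. Its states are the reachable combinations of $t \bmod M$ and the residual blocking times. It is communicating because idling leads back to the initial state.

**Feedback.** Under *online* feedback, $x_t$ is revealed before the action in round $t$. Under *full-information* feedback, it is revealed afterwards. Under *bandit* feedback, only the reward earned is revealed.

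**Objective.** The adversary fixes $x_1,\dots,x_T\in\mathcal X$ with $\sum_t\|x_{t+1}-x_t\|\le B$. We use the $\ell_1$ norm on $\mathcal X$ and the maximum norm for functions on $S$ or $E$. Regret is the expected reward of the best policy that knows the whole sequence, minus that of the learner. For a blocking bandit, this benchmark is the offline MAXREWARD optimum. The minimax regret is taken over randomised learners.

**Flows and potentials.** A *flow* is a vector $f\in\mathbb R_{\ge0}^E$ satisfying $\sum_{e:s(e)=s}f_e=\sum_e f_eP(s\mid e)$ for all $s$. The *gain* $g(x)$ is the maximum of $\langle f,\rho_x\rangle$ over flows of mass one. It is convex and piecewise affine. A pair is *critical* at $x$ if some maximiser uses it, and $E(x)$ denotes the set of critical pairs.

Strict complementarity in linear programming [Goldman and Tucker, 1956] gives, for each $x$, a *potential* $h:S\to\mathbb R$ such that
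$$\kappa(e):=g(x)-\rho_x(e)+h(s(e))-Ph(e)\ \ge 0,\quad\text{with equality exactly on }E(x).\tag{1}$$

**Regimes.** Some optimal flow has support $E(x)$. Choosing actions in proportion to it gives a Markov chain on its states, all of which are recurrent. Grouping the pairs of $E(x)$ by recurrent class gives the *regimes* at $x$. Let $S(C)$ be the state set of a regime $C$. We use three consequences of the definition.

- The pairs of $C$ never leave $S(C)$, and they suffice to reach any state of $S(C)$ from any other in $\mathcal{O}(1)$ expected time.
- A trajectory that uses only critical pairs stays in one regime.
- If $E(x')\subseteq E(x)$, then each regime at $x'$ lies in exactly one regime at $x$.

In a blocking bandit, the regimes are the strongly connected components of the union of the cycles with the highest mean reward.

## 3 The Online Problem

### 3.1 The Depth of a System

Consider the affine functions that define $\mathcal X$, together with the functions $\langle f-f',\rho_x\rangle$ for vertices $f,f'$ of the polytope of unit-mass flows. Their signs partition $\mathcal X$ into finitely many relatively open convex *cells*.

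Write $\sigma\le\sigma'$ if $\sigma\subseteq\overline{\sigma'}$. A small neighbourhood of a point of $\sigma$ meets exactly the cells $\sigma'\ge\sigma$. A nonempty intersection of closed cells is a closed cell. The gain is affine on each closed cell. The critical pairs and regimes are constant on each cell, and $\sigma\le\sigma'$ implies $E(\sigma')\subseteq E(\sigma)$.

For a regime $C$ of $\sigma$, define by downward induction on dimension
$$\operatorname{rank}(\sigma,C)=1+\min_{\sigma'>\sigma}\ \max\{\operatorname{rank}(\sigma',C'):C'\subseteq C\text{ is a regime of }\sigma'\},\tag{2}$$
where $\max\emptyset=-1$ and $\min\emptyset=\infty$. Equivalently, every regime has rank at least $0$, and

> a regime $C$ at $x$ has rank at least $r+1$ if and only if, at every $x'$ near $x$, it contains a regime of rank at least $r$.

The *depth* of the system is
$$k=1+\min_\sigma\max_C\operatorname{rank}(\sigma,C).$$
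Thus $k$ counts the steps of a refinement. In each step, delete every regime that contains no surviving regime at some arbitrarily close point. Stop when some point has no regime left.

Full-dimensional cells have only regimes of infinite rank. By induction, a finite rank at $\sigma$ is at most $\dim\mathcal X-\dim\sigma-1$. Hence $k\in\{1,\dots,\dim\mathcal X\}\cup\{\infty\}$.

**Theorem 1.** *Consider a system of depth $k$ under online or full-information feedback, and let $1\le B\le T$.*

*(a) `NESTED` has regret $\mathcal{O}(\phi_k(T,B))$ without knowing $T$ or $B$.*

*(b) If $k<\infty$, the minimax regret is $\Omega(\phi_k(T,B))$ for all $T$ larger than a constant.*

*(c) If $g$ is not affine, the minimax regret under full-information feedback is at least $\Omega(B)-\mathcal{O}(1)$.*

### 3.2 The Algorithm

A *nest* is a decreasing sequence of regimes $C_1\supseteq C_2\supseteq\cdots$, possibly belonging to different cells. We put $C_0=E$. Its *nested policy* acts as follows.

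- In $S(C_j)\setminus S(C_{j+1})$, it uses pairs of $C_j$ to reach $S(C_{j+1})$ almost surely, by a deterministic rule that depends only on $(C_j,C_{j+1})$.
- In the last regime, it follows a fixed deterministic rule that uses pairs of that regime and has a single recurrent class.

`NESTED` keeps one regime for each scale $u^j$. Let $\gamma$ be the polygonal path through $x_1,x_2,\dots$, parametrised by arc length. Let $b_t=\sum_{i<t}\|x_{i+1}-x_i\|$, so that $x_t=\gamma(b_t)$. Fix an integer $N_0\ge3$ such that any closed cells within distance $2/N_0$ of a single point have a common point. It exists by compactness.

---
**Algorithm 1:** `NESTED`, round $t$

**Input:** an integer $N\ge N_0$, and $u=1/N$.

1. For each integer $1\le j\le k$, let $y_j=\gamma(u^j\lfloor b_t/u^j\rfloor)$. Let $F_j$ be the set of cells within distance $2u^j$ of $y_j$.
2. For $j<k$, define $\sigma_j$ by $\overline{\sigma_j}=\bigcap_{\tau\in F_j}\overline\tau$. If $k<\infty$, let $\sigma_k$ be the cell containing $y_k$.
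3. Choose regimes $C_j\subseteq C_{j-1}$ of $\sigma_j$ with rank at least $k-j$, breaking ties in a fixed order.
4. Take one step of the nested policy.

---

For $k=\infty$ we use $N=N_0$, and the nest is eventually constant. For finite $k$, let $i=\lceil\log_2t\rceil$ and $l=\lceil\log_2(1+b_t)\rceil$. Whenever $(i,l)$ changes, we restart the polygonal path at the current point and use
$$N=\max\{N_0,\lceil2^{(i-l)/(k+1)}\rceil\}.$$
The counters $i$ and $l$ are never reset.

Changing the $j$th regime costs about $u^{j-1}$, and happens at most $B/u^j$ times. Staying in the last regime costs about $u^k$ per round. The total is of order $B/u+Tu^k$, whose minimum is $\phi_k$. The lower bound uses one more scale than the learner can follow.

## 4 The Adversarial Blocking Bandit Problem

### 4.1 Classification under Bandit Feedback

Call a blocking bandit *self-revealing* if, for every $x\in(0,1]^K$, every optimal cycle pulls every arm.

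For example, time-invariant durations with $\sum_a1/D^a<1$ are self-revealing. Every cycle then has an idle round, in which an omitted arm could profitably be pulled once every few repetitions.

**Theorem 2.** *Consider a blocking bandit with known periodic durations and depth $k$, under bandit feedback. Let $1\le B\le T$, with $T$ larger than a constant.*

*(a) If it is self-revealing, regret $\mathcal{O}(\phi_k(T,B))$ is attainable without knowing $T$ or $B$, and the lower bounds of Theorem 1(b) and (c) apply.*

*(b) Otherwise, the minimax regret is $\Theta(\sqrt{TB})$.*

### 4.2 Every Rate Occurs

**Theorem 3.** *For each integer $k\ge1$, there is a self-revealing blocking bandit of depth $k$ with $k+2$ arms, period $6k$ and durations at most $18k$. For $1\le B\le T$ and $T$ larger than a constant, its minimax regret is $\Theta(B^{k/(k+1)}T^{1/(k+1)})$ under online, full-information and bandit feedback.*

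In the construction, one arm stores a commitment in its return time. The cost of undoing the $j$th commitment is governed by the difference between two other rewards. The adversary wins by separating these rewards one pair at a time, each time on a smaller scale.

## 5 Discussions

**Time-invariant durations.** Both extreme rates appear in small examples.

**Claim 1.** *Durations $(2,3)$ are self-revealing and have infinite depth. Their bandit regret is $\mathcal{O}(B)$.*

**Claim 2.** *Durations $(2,3,6,6,6)$ have depth $1$. Their regret is $\Theta(\sqrt{TB})$ even under online feedback.*

We do not know which intermediate depths occur with time-invariant durations.

**Shared rewards.** The reward of an arm is shared by all states in which it is pulled. Intermediate rates disappear if every state-action reward can move independently.

**Claim 3.** *If $\mathcal X=[0,1]^E$ and $\rho_x(e)=x_e$, the depth is $1$ when two nonzero flows have disjoint state sets, and is $\infty$ otherwise.*

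**Constants.** A blocking bandit can have exponentially many states in $K$, and our constants depend on its state space. Their optimal values, and the complexity of computing the depth, remain open.

## A Proofs for Section 3

We write $s_t$ and $e_t$ for the state and pair in round $t$.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *From any initial state, every policy earns at most $\sum_tg(x_t)+\mathcal{O}(B+1)$ in expectation, even if it knows the sequence.*

*Proof.* Let $\mu_t$ be the law of $e_t$, and put $\nu_0=0$. Let $f_t$ be a flow of maximum mass subject to $f_t\le\nu_{t-1}+\mu_t$, and put $\nu_t=\nu_{t-1}+\mu_t-f_t\ge0$. By maximality, the support of $\nu_t$ carries no nonzero flow.

Define
$$\operatorname{div}\nu(s)=\sum_{e:s(e)=s}\nu_e-\sum_e\nu_eP(s\mid e).$$
Telescoping gives $\operatorname{div}\nu_t=\operatorname{law}(s_1)-\operatorname{law}(s_{t+1})$, which has $\ell_1$ norm at most $2$. On any support that carries no nonzero flow, compactness bounds $\|\operatorname{div}\nu\|_1$ away from zero over probability vectors $\nu$. Hence $\|\nu_t\|_1=\mathcal{O}(1)$.

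Let $q_t(e)=\rho_{x_t}(e)-g(x_t)$. Since $\langle f_t,q_t\rangle\le0$,
$$\sum_t\langle\mu_t,q_t\rangle\le\sum_t\langle\nu_t-\nu_{t-1},q_t\rangle=\langle\nu_T,q_T\rangle+\sum_{t<T}\langle\nu_t,q_t-q_{t+1}\rangle=\mathcal{O}(B+1).\qquad\square$$

A nested policy $\pi$ has a single recurrent class. Its Poisson equation
$$g_\pi(x)+h_\pi(x)(s)=\rho_x(\pi(s))+P h_\pi(x)(\pi(s)),\qquad s\in S,$$
therefore has a unique solution with $h_\pi(x)$ vanishing at the initial state. This solution is affine in $x$. There are finitely many nested policies, so the solutions are uniformly bounded and uniformly Lipschitz.

**Lemma 2.** *Suppose that the nests of $\pi$ and $\pi'$ share $C_1,\dots,C_j$, where $j\ge1$, and that $C_j$ is a regime at $p$. Then $g(x)-g_\pi(x)$ and $\|h_\pi(x)-h_{\pi'}(x)\|$ are $\mathcal{O}(\|x-p\|)$.*

*Proof.* Let $h$ be a potential at $p$. The set $S(C_j)$ is closed under both policies. By (1), the pair $(g(p),h)$ solves both Poisson equations on this set. Hence $g_\pi(p)=g(p)$, and $h_\pi(p)-h$ is constant on $S(C_j)$.

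It follows that $(g_\pi(p),h_\pi(p))$ solves the equation of $\pi'$ on $S(C_j)$. It does so elsewhere too, because there the policies agree. Uniqueness gives $h_\pi(p)=h_{\pi'}(p)$, and the Lipschitz bounds finish the proof. $\square$

**The algorithm is well defined.** The intersections in step 2 are nonempty by the choice of $N_0$. Since $\|y_{j+1}-y_j\|\le u^j$ and $u\le1/3$, we have $F_{j+1}\subseteq F_j$. Thus $\sigma_1\le\sigma_2\le\cdots$. Every cell has a regime of rank at least $k-1$, so step 3 is possible by (2).

Hoffman's bound [1952] says that the distance to a nonempty intersection of fixed polytopes is at most a constant times the largest distance to one of them. Consequently,
$$\operatorname{dist}(x_t,\sigma_j)=\mathcal{O}(u^j).\tag{3}$$
If $k=\infty$, then for large $j$ the set $F_j$ consists of the cells whose closures contain $x_t$. The nest then stabilises at a regime at $x_t$.

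**A bound for fixed $N$.** Let $\pi_t$ be the policy in round $t$. Summing the Poisson equations gives
$$\mathbb E\sum_t\big(g(x_t)-\rho_{x_t}(e_t)\big)\le\sum_t\big(g(x_t)-g_{\pi_t}(x_t)\big)+\sum_{t<T}\|h_{\pi_{t+1}}(x_t)-h_{\pi_t}(x_t)\|+\mathcal{O}(B+1).\tag{4}$$
Call each interval $[iu^j,(i+1)u^j)$, for integer $i\ge0$, a level-$j$ *epoch*. The level-$j$ epoch containing $b_t$ determines $\sigma_1,\dots,\sigma_j$ and $C_1,\dots,C_j$.

Suppose the cells in rounds $t$ and $t+1$ first differ at level $j$. Then $b_t$ and $b_{t+1}$ lie in different level-$j$ epochs. The corresponding term of the second sum in (4) is $\mathcal{O}(u^{j-1})$. This follows from Lemma 2 and (3) when $j\ge2$, and from boundedness when $j=1$.

**Finite depth.** The first sum on the right of (4) is $\mathcal{O}(Tu^k)$. There are at most $B/u^j$ changes of level-$j$ epoch, so the second sum is $\mathcal{O}(B/u)$.

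A run between restarts with counters $(i,l)$ has length at most $2^i$ and variation at most $2^l=\mathcal{O}(2^i)$. Its contribution to the left side of (4) is therefore $\mathcal{O}(2^{(i+kl)/(k+1)})$. The integer $i+kl$ increases at every restart, so these contributions sum to $\mathcal{O}(\phi_k)$.

**Infinite depth.** Now $u$ is a constant, and the first sum on the right of (4) vanishes. Changes at level $1$ cost $\mathcal{O}(B)$ in total.

For $j\ge2$, call a level-$j$ epoch *active* if $\sigma_j\ne\sigma_{j-1}$ on it. If the cells of two consecutive rounds first differ at level $j$, then at least one of their two level-$j$ epochs is active. Charge the change to that epoch. Each epoch is charged at most twice, each time by a constant multiple of its length.

Extend $\gamma$ by a constant beyond its endpoint. An active epoch has a cell $\tau\in F_{j-1}\setminus F_j$, so every $b$ in it satisfies
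$$u^j<\operatorname{dist}(\gamma(b),\tau)\le3u^{j-1}.$$
For given $b$ and $\tau$, this holds for at most two values of $j$. Each point of $[0,B+1]$ thus lies in $\mathcal{O}(1)$ active epochs, and the total charge is $\mathcal{O}(B+1)$.

In both cases, Lemma 1 turns (4) into the regret bound. Under full-information feedback, we give the algorithm $x_{t-1}$ in place of $x_t$, with $x_0$ arbitrary. This changes the reward of every trajectory by $\mathcal{O}(B+1)$. $\square$

### A.2 Proof of Theorem 1(b)

It suffices to treat online feedback. We first build sequences on which every regime is costly. We then show that a policy with foresight avoids a constant fraction of that cost.

**Step 1: reward vectors.** Fix a cell $\sigma_1$ all of whose regimes have rank at most $k-1$. In every cell $\sigma$, fix a point $p_\sigma$ and functions $h_\sigma,\kappa_\sigma$ as in (1). Choose $c>0$ so that every positive value of every $\kappa_\sigma$ is at least $2c$.

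Let $u=1/N$ for a large integer $N$. Put $w_j=u^{j-1}$ for $2\le j\le k+1$, and $w_1=1-\sum_{j\ge2}w_j\ge1/2$. For a chain $\alpha=(\sigma_1\le\dots\le\sigma_{k+1})$, define
$$(x_\alpha,h_\alpha,\kappa_\alpha)=\sum_{j=1}^{k+1}w_j\,(p_{\sigma_j},h_{\sigma_j},\kappa_{\sigma_j}).$$
Since $g$ is affine on $\overline{\sigma_{k+1}}$, these three objects satisfy the identity in (1). They also have the following properties.

- **(P1)** If $e\notin E(\sigma_j)$, then $\kappa_\alpha(e)\ge cu^{j-1}$.
- **(P2)** If $e\in E(\sigma_j)$, then $0\le\kappa_\alpha(e)=\mathcal{O}(u^j)$. If $e\in E(\sigma_{k+1})$, then $\kappa_\alpha(e)=0$.
- **(P3)** If two chains share their first $j$ cells, their three objects differ by $\mathcal{O}(u^j)$.

The adversary will play $x_{\alpha_t}$ in round $t$. We call $\kappa_{\alpha_t}(e_t)\ge0$ the *cost* of the round. For every fixed sequence and every policy,
$$\mathbb E[\text{reward}]=\sum_tg(x_{\alpha_t})-\mathbb E[\text{cost}]\pm\mathcal{O}\Big(1+\sum_t\|h_{\alpha_{t+1}}-h_{\alpha_t}\|\Big).\tag{5}$$

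**Step 2: stages.** Let $n$ be the number of cells. For each $\sigma$, fix a list of length $n$ consisting of all cells $\sigma'\ge\sigma$, with repetitions if needed. Let $1/\delta$ be an integer, chosen in Step 5, that divides $N$. Until then, hidden constants do not depend on $\delta$. Put $N_2=\delta N$, and $N_j=N$ for $j\ge3$.

We define *level-$j$ words* $W(\sigma_1,\dots,\sigma_j)$ recursively.

- For $j=k+1$, the word repeats the chain for $N_{k+1}$ rounds.
- For $2\le j\le k$, the word consists of $N_j$ *sweeps*. A sweep concatenates the words $W(\sigma_1,\dots,\sigma_j,\sigma)$ as $\sigma$ runs through the list of $\sigma_j$.

A *stage of type $\omega$* is the word $W(\sigma_1,\omega)$. Its length is $L=\delta n^{k-1}N^k$, and it contains $\mathcal{O}(N^{j-2})$ level-$j$ words. By (P3), each of $x_\alpha,h_\alpha,\kappa_\alpha$ has variation $\mathcal{O}(u)$ over a stage, including the passage to the next stage.

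Let $V(s,\omega)$ be the least expected cost of a stage of type $\omega$ started in state $s$.

**Step 3: every state has a costly type.** We show that
$$\text{for every }s\text{ there is a type }\omega\text{ with }V(s,\omega)\ge c\delta.\tag{6}$$
We prove the following statement by downward induction on $j\in\{2,\dots,k+1\}$.

> Let $C$ be a regime of $\sigma_{j-1}$, and suppose that all regimes of $\sigma_j$ inside $C$ have rank at most $k-j$. Then every trajectory on $W(\sigma_1,\dots,\sigma_j)$ that starts in $S(C)$ costs at least $cN_ju^{j-1}$.

A trajectory that uses a pair outside $E(\sigma_{j-1})$ pays at least $cu^{j-2}\ge cN_ju^{j-1}$, by (P1). We may therefore assume that it uses only pairs of $C$.

If $j=k+1$, no regime of $\sigma_j$ lies inside $C$. Each of the $N_j$ rounds then costs at least $cu^{j-1}$.

If $j\le k$, consider one sweep. If the trajectory uses a pair outside $E(\sigma_j)$ during it, the sweep costs at least $cu^{j-1}$. Otherwise the trajectory stays in a regime $C'\subseteq C$ of $\sigma_j$. By (2), there is a cell $\sigma_{j+1}>\sigma_j$ all of whose regimes inside $C'$ have rank at most $k-j-1$. By induction, the corresponding subword costs at least $cNu^j=cu^{j-1}$. Summing over the sweeps completes the induction.

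If $s$ belongs to a regime of $\sigma_1$, then (2) supplies a type for which the statement applies with $j=2$. Otherwise the first round already costs at least $c$. This proves (6).

**Step 4: cheap starting states.** We show that
$$\text{for every }\omega\text{ there is a state }s\text{ with }V(s,\omega)=\mathcal{O}(u),\tag{7}$$
$$\text{there is a state }s\text{ with }V(s,\omega)=\mathcal{O}(\delta+u)\text{ for every }\omega.\tag{8}$$

For (7), choose a regime $C_2$ of $\omega$ with rank at least $k-1$. Let $C_1$ be the regime of $\sigma_1$ that contains it. During each level-$j$ word with $j\ge3$, choose a regime $C_j\subseteq C_{j-1}$ of $\sigma_j$ with rank at least $k+1-j$. Start in $S(C_1)$ and follow the current nested policy.

Within one level-$(j+1)$ word, the regimes $C_1,\dots,C_{j+1}$ are fixed. The expected number of rounds spent in $S(C_j)\setminus S(C_{j+1})$ is thus $\mathcal{O}(1)$, and each costs $\mathcal{O}(u^j)$ by (P2). There are $\mathcal{O}(N^{j-1})$ such words, so each $j\le k$ contributes $\mathcal{O}(u)$. Rounds in $S(C_{k+1})$ are free. This proves (7).

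For (8), fix a regime $C_1$ of $\sigma_1$ with rank $k-1$. Choose $C_j\subseteq C_{j-1}$ with rank at least $k-j$ for $j\le k$, and end the nest there. The same count applies. The rounds in $S(C_k)$ add $\mathcal{O}(Lu^k)=\mathcal{O}(\delta)$.

**Step 5: cheap optimal policies stay in their regime.** We first record the cost of a delay. Write $\kappa_t$ for the cost function in round $t$ of a stage. Suppose we run a policy $\tau$ rounds late and cut it off at the end of the stage. Costs are nonnegative, so its cost increases by at most
$$\sum_t\|\kappa_{t+\tau}-\kappa_t\|\le\tau\sum_t\|\kappa_{t+1}-\kappa_t\|=\mathcal{O}(\tau u).\tag{9}$$
Let $V_t$ be the optimal cost-to-go in the stage, and let $C$ be a regime of $\sigma_1$. Travelling between two states of $S(C)$ takes $\mathcal{O}(1)$ expected rounds, each of cost $\mathcal{O}(u)$. With (9), this gives
$$|V_t(s)-V_t(s')|=\mathcal{O}(u)\qquad\text{for }s,s'\in S(C).\tag{10}$$

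Now suppose that $V(s,\omega)\le c/2$ and that $u$ is small. By (P1), $s$ belongs to a regime $C$ of $\sigma_1$. We claim that the optimal Markov policy from $s$ uses only pairs of $C$.

Suppose this holds before round $t$. Then $s_t\in S(C)$ and $\mathbb E V_t(s_t)\le c/2$. By (10), $V_t<c$ throughout $S(C)$. At these states any pair outside $C$ costs at least $c$, so it is not optimal in round $t$. The claim follows by induction.

Let $\omega$ be uniform on the list of $\sigma_1$. Let $s^*$ minimise $\mathbb E_\omega V(s,\omega)$, with minimum $V^*$. By (8), every type satisfies $V(s^*,\omega)\le nV^*=\mathcal{O}(\delta+u)$. Fix $\delta$ so that this is at most $c/2$ for all small $u$.

By (6) and (7), there are a type $\omega^\dagger$ and a state $s^\dagger$ with
$$V(s^*,\omega^\dagger)\ge c\delta,\qquad V(s^\dagger,\omega^\dagger)=\mathcal{O}(u).$$
The claim above applies to $(s^\dagger,\omega^\dagger)$ and to every $(s^*,\omega)$.

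**Step 6: the value of foresight.** The adversary plays $Q$ stages with independent types, each uniform on the list. It then keeps the last chain fixed until round $T$. The learner's state at the start of a stage is independent of that stage's type. Its expected cost is therefore at least $QV^*$.

We now describe a policy that knows the types. Divide the stages into groups of $m$. In a group whose types all equal $\omega^\dagger$, the *target* is $s^\dagger$. In every other group it is $s^*$.

In each stage, the policy first travels to the target. It travels within the target's regime of $\sigma_1$ if it starts there. It then runs the optimal stage policy from the target, with the resulting delay.

By (9), the expected cost of the stage is at most $V(\text{target},\omega)+\mathcal{O}(u)$, plus a constant $H$ if the stage starts outside the target's regime. By Step 5, the stage ends in that regime unless the travel was unfinished. The latter event has probability $\mathcal{O}(1/L)=\mathcal{O}(u)$ by Markov's inequality. After the last stage, the policy enters a regime of the final cell $\sigma_{k+1}$ at cost $\mathcal{O}(1)$, and pays nothing more.

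Fix $m$ with $mc\delta\ge2H+2$. A group with target $s^\dagger$ saves at least $m(c\delta-\mathcal{O}(u))$ and causes at most two changes of target. For small $u$, its net saving is at least $1$. Each group has all types equal to $\omega^\dagger$ with probability at least $n^{-m}$. If $m$ divides $Q$, the expected cost of this policy is thus at most
$$QV^*-\frac{n^{-m}}{m}\,Q+\mathcal{O}(uQ+1).$$
By (5), once $N$ exceeds a constant, the learner's expected regret is at least $\Omega(Q)-\mathcal{O}(1)$.

**Step 7: parameters.** Take $Q=m\lfloor T/(mL)\rfloor$. Every realised sequence has variation $\mathcal{O}(uQ)=\mathcal{O}(T/N^{k+1})$. We can make this at most $B$ with a sufficiently large multiple $N$ of $1/\delta$ satisfying $N=\mathcal{O}((T/B)^{1/(k+1)})$.

Then $T/L=\Omega(\phi_k)$. Since $\phi_k\ge T^{1/(k+1)}$, the rounding and the additive constant are negligible for large $T$. Some realised sequence therefore causes regret $\Omega(\phi_k)$. $\square$

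### A.3 Proof of Theorem 1(c)

Choose $x,x'$ whose midpoint $\bar x$ satisfies $g(x)+g(x')>2g(\bar x)$. Let $\pi$ be a nested policy with $g_\pi(\bar x)=g(\bar x)$. Since $g_\pi$ is affine, we may assume that $\Delta=g(x)-g_\pi(x)>0$.

For $Q$ groups of $m$ rounds, draw each $x_t$ independently and uniformly from $\{x,x'\}$. Play $\bar x$ afterwards. The learner's pair $e_t$ is independent of $x_t$, so it earns at most $Tg(\bar x)+\mathcal{O}(1)$ by Lemma 1.

Define the value of a group as its reward plus the change in $h_\pi(\bar x)(s_t)$ across it. From any state, following $\pi$ has expected value $mg(\bar x)$. On a group in which every vector is $x$, using a nested policy optimal for $x$ instead adds $m\Delta-\mathcal{O}(1)$. This is at least $1$ for a large constant $m$.

A policy that knows the sequence thus earns at least $Tg(\bar x)+2^{-m}Q-\mathcal{O}(1)$. The choice $Q=\lfloor B/(m\max\{1,\|x-x'\|\})\rfloor$ respects both the budget and the horizon. $\square$

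## B Proofs for Section 4

### B.1 Proof of Theorem 2

**Part (a).** The lower bounds carry over, because bandit feedback reveals less than full information.

For the upper bound, use batches of $2|S|$ rounds. In the first batch, let $\hat x$ be the all-ones vector. In batch $i>1$, let $\hat x_a$ be the maximum of $2^{-i}$ and the last reward observed from arm $a$ before the batch. Run `NESTED` on the sequence $\hat x_t$, with the batch number in place of $t$ in the restart rule. This changes its bound by a constant factor, and makes its policy constant on each batch.

Every $\hat x_t$ is positive, and so is every point on the polygonal path. The last regime of the nest is therefore a regime at a positive vector, and the recurrent cycle of the policy pulls every arm. A batch is long enough to reach and complete this cycle. Hence all estimates are based on observations at most $4|S|$ rounds old, and
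$$\sum_t\|x_t-\hat x_t\|=\mathcal{O}(B+1).$$
The variation of $\hat x$ is at most $B+\mathcal{O}(1)$. The system and the algorithm are deterministic, so Theorem 1(a) applies to the realised sequence $\hat x$. Replacing $\hat x$ by $x$ changes the reward of any schedule by $\mathcal{O}(B+1)$. This gives the bound.

**Part (b), upper bound.** Use batches of $L=\lceil\sqrt{T/B}\rceil+\mathcal{O}(1)$ rounds. Spend $\mathcal{O}(1)$ rounds of each batch pulling every arm once. Then follow a nested policy that is optimal for the observed vector. A batch with variation $B'$ falls short of its sum of gains by $\mathcal{O}(1+LB')$. By Lemma 1, the regret is $\mathcal{O}(T/L+LB)=\mathcal{O}(\sqrt{TB})$.

**Part (b), lower bound.** We use the standard hidden-change argument, as in Garivier and Moulines [2011].

At some positive vector, an optimal cycle omits an arm $a$. Set coordinate $a$ to zero. Cycles that pull $a$ lose reward, so now no optimal cycle pulls it. Scale the vector down to obtain $x^\circ$ with $g(x^\circ)<1/(2\tilde D)$. Let $x'$ equal $x^\circ$ except that $x'_a=1/2$. Then $\Delta=g(x')-g(x^\circ)>0$.

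Let $h$ be a potential at $x^\circ$, and define the cost of round $t$ as
$$g(x_t)-\rho_{x_t}(e_t)+h(s_t)-h(s_{t+1}).$$
Under $x^\circ$, this cost is nonnegative, and it is at least a constant $c>0$ when $a$ is pulled. Under $x'$, it is at least $\Delta$ when $a$ is not pulled. Any run of consecutive rounds under $x'$ has total cost at least $-\mathcal{O}(1)$, by Lemma 1.

Let $L=2\lfloor\sqrt{T/B}/2\rfloor$. Form $\lfloor B\rfloor$ blocks, each with $L$ segments of $L$ rounds. Independently in each block, play $x'$ on one uniformly chosen segment. Play $x^\circ$ at all other times. The variation is at most $B$.

Condition on the earlier blocks and the learner's random bits. Consider how the learner would act if the current block contained no change.

- Suppose it would pull $a$ in at least $L/4$ of the first $L/2$ segments. With probability $1/2$ the change comes later, and these pulls cost at least $cL/4$.
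- Otherwise, with probability at least $1/4$, the change falls in a segment where it does not pull $a$. That segment costs at least $\Delta L$.

Each block thus costs $\Omega(L)-\mathcal{O}(1)$ in expectation. The offline optimum pays $\mathcal{O}(1)$ per block. The regret is $\Omega(\sqrt{TB})$ whenever $T/B$ exceeds a constant, and monotonicity in $B$ covers the remaining range. $\square$

### B.2 Proof of Theorem 3

**Construction.** The arms are $0,1,\dots,k$ and $*$. A period consists of $2k$ windows of three rounds, in the order $U_1,\dots,U_k,V_1,\dots,V_k$. Each window has an *owner* $o$ and a *rival* $r$. In $U_j$ we take $(o,r)=(0,j)$, and in $V_j$ we take $(o,r)=(j,0)$. The following pulls are *regular*.

| Arm | Round of the window | Duration |
|---|---|---|
| owner | first | $3$ |
| owner | second or third | $1$ |
| rival | third | $1$ |
| $*$, in $U_j$ | second | $6k$ |
| $*$, in $V_j$ | second | $3k+3$ |

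Every other pull has duration $18k$.

After a regular pull in $U_j$, arm $*$ returns in the second round of the $j$th window of the next period. After a regular pull in $V_j$, it returns in the second round of the $(j+1)$th window of the next period. In particular, it has at most one regular pull per period.

**Optimal cycles.** In one window, the regular pulls of the owner and rival earn at most $x_o+\max(x_o,x_r)$. This is attainable if $*$ leaves the second round open. If $*$ takes that round, their best total is $x_o+x_r$. Call the window *free* if these two values agree. With $z_j=x_j-x_0$, the window $U_j$ is free when $z_j\ge0$, and $V_j$ is free when $z_j\le0$.

Regular pulls therefore earn at most
$$G(x)=x_*+\sum_{\text{windows}}\big(x_o+\max(x_o,x_r)\big)$$
per period.

An irregular pull of arm $a$ earns $x_a$ and blocks $a$ throughout the next two periods. In each of them, one term of $G$ is missed by at least $x_a$: the term $x_*$ if $a=*$, and otherwise the term of a window owned by $a$. Different irregular pulls are charged to different terms or different periods. Each one thus causes a net loss of at least $x_a$.

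The bound $G(x)$ is attained by always pulling $*$ in the same free window. So it is the optimal reward per period.

If $x$ is positive, an optimal cycle has no irregular pull, pulls $*$ in a free window in every period, and attains the maximum in every window. Every arm other than $*$ owns a window, so the instance is self-revealing.

**Regimes.** Let $\Gamma(z)$ be the directed graph on the free windows with the arcs
$$U_i\to U_j\ \ (j\ge i),\qquad V_i\to U_j\ \ (j>i),\qquad U_i\to V_j,\quad V_i\to V_j\ \ (\text{all }i,j).$$
These are the pairs of windows in which $*$ can be pulled regularly in consecutive periods. Every vertex has a loop.

For a window $W$, let $s_W$ be the state at the start of a period that follows a regular pull of $*$ in $W$, with all other arms available. Each closed walk in $\Gamma(z)$ gives an optimal closed walk through the corresponding states $s_W$. Hence each strongly connected component $A$ of $\Gamma(z)$ determines a regime $C(x,A)$, namely the one containing $s_W$ for $W\in A$.

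If $x'$ is near $x$, then $\Gamma(z')$ is a subgraph of $\Gamma(z)$. For its components, $A'\subseteq A$ implies $C(x',A')\subseteq C(x,A)$, because these regimes share a state.

If $x$ is positive, every optimal closed walk projects to a closed walk in $\Gamma(z)$. The map $A\mapsto C(x,A)$ is then a bijection, and the implication above is an equivalence.

Define the ranks of components by (2), with the sign patterns of $z$ as cells. By induction using the pointwise description of rank, the rank of $C(x,A)$ is at least that of $A$. The two ranks are equal at interior points of the cube, because the map $x\mapsto z$ is open there.

**Ranks.** Call a window *strictly free* if its defining inequality is strict. Such a window remains strictly free at nearby points, so a component containing it has infinite rank. Every $z\ne0$ has such a component.

Say that $z$ has *pattern $i$* if $z_1,\dots,z_{i-1}>0$ and $z_i=\dots=z_k=0$. The components at such a point are the singletons $\{U_1\},\dots,\{U_i\}$ and
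$$A_i=\{V_i,\dots,V_k,\ U_{i+1},\dots,U_k\}.$$
The singleton $\{U_i\}$ has rank $0$, since it disappears when $z_i<0$. We show by downward induction that $A_i$ has rank $k-i$.

Consider a nearby $z'$ with different signs. If some $z'_j<0$, or if $z'_j>0$ for some $j>i$, then $A_i$ contains a strictly free window at $z'$. It therefore contains a component of infinite rank.

The only other case is $z'_i>0$ with all later coordinates zero. If $i=k$, no window of $A_k$ remains free, so $A_k$ has rank $0$. If $i<k$, then $z'$ has pattern $i+1$. The components inside $A_i$ are then $\{U_{i+1}\}$ and $A_{i+1}$, of ranks $0$ and $k-i-1$. By (2), $A_i$ has rank $k-i$.

At $z=0$ the components thus have ranks $0$ and $k-1$. It follows that every reward vector has a regime of rank at least $k-1$, and that $(1/2,\dots,1/2)$ has none of higher rank. The depth is $k$, and Theorems 1 and 2(a) give the regret bounds. $\square$

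## C Proofs of the Claims in Section 5

*Proof of Claim 1.* The instance is self-revealing because $1/2+1/3<1$.

Between two pulls of arm 2 that are $\ell\ge3$ rounds apart, arm 1 can be pulled at most $\lfloor\ell/2\rfloor$ times. The pull frequencies of any cycle are therefore dominated by a convex combination of $(1/3,1/3)$ and $(1/2,1/4)$.

These frequencies are attained by the cycles $(2,1,\emptyset)$ and $(1,2,1,\emptyset)$, where $\emptyset$ denotes idling. Both pass through the initial state. Every $x$ thus has a regime containing that state, and it contains the corresponding regime at every nearby point. These regimes have infinite rank. $\square$

*Proof of Claim 2.* Let $x=(1/2,1/2,1,1,1)$. The mean reward is at most $3/4$. Equality holds exactly when no round is idle and each of the arms $3,4,5$ is pulled every six rounds. The cycles $(3,1,4,1,5,1)$ and $(3,4,2,5,1,2)$ both attain it.

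Any two cycles in one regime lie on a common optimal closed walk. The set of residues modulo $6$ occupied by arms $3,4,5$ is therefore constant within a regime, up to translation.

If $x_1$ is raised slightly, an optimal cycle must also pull arm 1 every second round. The three residues then form a parity class. If $x_2$ is raised slightly instead, an optimal cycle must pull arm 2 every third round. Arm 2 then occupies both an odd and an even residue, so the three residues do not form a parity class.

No regime at $x$ contains optimal cycles for both perturbations. All its regimes have rank $0$, and the depth is $1$. $\square$

*Proof of Claim 3.* Suppose no two nonzero flows have disjoint state sets. Then every $x$ has exactly one regime, which contains the regime at every nearby point. All ranks are infinite.

Otherwise, take two such flows. Give reward $1/2$ to the pairs in their supports and $0$ to all other pairs. There are at least two regimes at this point. Slightly raising the rewards on one of them makes it the only regime. Each regime therefore has rank $0$, and the depth is $1$. $\square$
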